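# The Minimax Regret of Crowdsourced Data Classification with Task-Dependent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonald and Combes showed that a stream of binary tasks can be labelled with finite cumulative regret, without any ground truth, when each labeller has a fixed error probability. We prove that this is impossible once the error probabilities depend on the task, and we determine what can be achieved instead. We find the minimax regret with respect to the best weighted majority vote, up to a constant factor, for $n$ labellers, $T\ge n^3$ tasks and any answer probability $\alpha\ge 1/n$. It is of order $T/\sqrt{\log T}$ when all labellers answer and $T\log\log T/\log T$ in the sparse regime, until it becomes linear in $T$. The lower bound holds for i.i.d. tasks and the upper bound for arbitrary sequences of tasks. For the sparse rank-one model with no nearly impossible tasks, we find the exact constant in the exponent of the regret, and a streaming algorithm that attains it with linear memory.

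**Keywords:** Crowdsourcing; task difficulty; regret; minimax lower bounds; streaming algorithms.

## 1 Introduction

A crowdsourcing platform sends each task to several labellers and combines their answers. The correct answers are never revealed, so the weight given to each labeller must be learnt from the answers alone. Bonald and Combes [1] showed that this costs very little when each labeller has the same error probability on all tasks: their streaming algorithm, based on agreement rates, has finite cumulative regret. Among the extensions they propose are error probabilities that depend on the task, and the sparse regime, where the mean number of answers per task is bounded.

The first extension meets an obstacle. Call $\theta_i=1-2p_i$ the reliability of a labeller with error probability $p_i$. Since the true label is hidden, the answers reveal only the *even* moments of the reliabilities across tasks. The error rate of a decision rule depends on their *odd* moments. For identical tasks, the former determine the latter under mild conditions. For tasks of varying difficulty, they do so only approximately, and the inversion is very unstable.

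In this paper, we determine the price of this obstacle. There are three results.

* **A lower bound.** Let $d=\alpha n$ be the mean number of answers per task. Every algorithm has regret of order at least $T/\sqrt{\log T}$ when $\log T\le d$, at least $T\log\log T/\log T$ when $d$ is fixed, and at least $T\sqrt{\alpha/n}$ in all cases. This holds for i.i.d. tasks, even if no labeller is worse than chance and the ranking of the labellers is known and the same on all tasks.
* **A matching upper bound.** The lower bound is attained in every regime, even if the error probabilities change arbitrarily from one task to the next. We only assume that the mean reliability on each task is at least a fixed fraction of the largest one.
* **An exact exponent.** Suppose that each reliability is the product of a labeller factor and a task factor, and that the mean error probability is at most $q<\frac12$ on every task. In the sparse regime, with $T$ polynomial in $n$, the minimax regret is
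$$T\left(\frac q{1-q}\right)^{(\frac12+o(1))\log T/\log\log T}.$$
It is attained by a streaming algorithm that keeps $O(\log T)$ counters besides one agreement counter per labeller.

Section 2 reviews the related work. Section 3 introduces the model and the general algorithm, and Section 4 states the minimax bounds. Section 5 treats the rank-one model and Section 6 concludes. The theorems are proved in the Appendix.

## 2 Related Work

The model with fixed error probabilities is due to Dawid and Skene [5], and its optimal decision is a weighted majority vote [11]. Guarantees are known for message passing [6] and for spectral methods followed by expectation-maximization [18]. After [1], Bonald and Combes found the minimax rate for estimating the reliabilities [2]. Drifting reliabilities are tracked in [1] and [10], with bounds that deteriorate as the drift grows. We put no limit on the drift, and compete with the best fixed rule.

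Task difficulty has been modelled in several ways. Whitehill et al. [16] use a logistic model. Khetan and Oh [7] study the budget needed in the rank-one model, given some statistics of the difficulty distribution. Shah, Balakrishnan and Wainwright [12] assume only that labellers and tasks can both be ranked. Under a loss that discounts difficult tasks, they show that this permutation-based model has the same minimax risk as that of Dawid and Skene, up to logarithmic factors. These works bound the error itself, not its excess over the best rule for the crowd at hand. Our lower bound holds within the permutation-based model.

Our methods come from the estimation of nonsmooth functionals by moment matching and polynomial approximation [8, 3, 17], and from the study of binomial mixtures [15]. The closest results are those of Lin et al. [9], who build on 2026 work of Zhang and Amini. From $n$ graded, exchangeable answers to each of $T$ questions, they estimate the share of questions whose success probability exceeds $\frac12$, and they solve an associated decision problem. Their resolution $(n\min(n,\log T))^{-1/2}$ is our $1/K$ for $\alpha=1$, and we do not claim this scale as new.

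Our setting differs in that the answers are not graded and the labellers are not exchangeable. Each task has $n$ unknown parameters instead of one, and the rule to be evaluated uses the same answers that must serve to evaluate it. To our knowledge, no minimax regret rate was known for label aggregation with task-dependent errors.

## 3 Model and Algorithm

### 3.1 Model

There are $n$ labellers and $T\ge3$ tasks. The true labels $G(1),\dots,G(T)$ are i.i.d. and uniform on $\{-1,+1\}$. Each labeller answers each task with probability $\alpha\in[1/n,1]$, and we write $d=\alpha n$. The error probability $p_i(t)$ of labeller $i$ depends on the task $t$, and her reliability is $\theta_i(t)=1-2p_i(t)$.

For $\theta\in[-1,1]^n$, let $\mathbb P_\theta$ be the law of a vector $X\in\{-1,0,1\}^n$ with independent coordinates and $\mathbb P_\theta(X_i=\pm1)=\alpha(1\pm\theta_i)/2$. The vector $X(t)$ of answers to task $t$ has law $\mathbb P_{G(t)\theta(t)}$, independently across tasks. We write $S=\sum_iX_i$ for the tally, $N=\sum_i|X_i|$ for the number of answers, and $\bar\theta=\frac1n\sum_i\theta_i$.

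Some condition is needed to distinguish $\theta$ from $-\theta$. The condition of [1] is $n\bar\theta>2$. We use one that is preserved when a task is made harder by scaling $\theta$ down.

**Assumption 1.** For some fixed $\gamma\in(0,\frac12]$, we have $\bar\theta(t)\ge\gamma\|\theta(t)\|_\infty$ for all $t$.

This allows both spammers and liars, whose identities may change at each task. An algorithm knows $n,\alpha,\gamma,T$ and computes its output $\hat G(t)$ from $X(1),\dots,X(t)$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend on $\gamma$ only.

### 3.2 Decision rules and regret

A *rule* is an odd function $f:\{-1,0,1\}^n\to[-1,1]$. It outputs $+1$ with probability $(1+f(X))/2$. Its error probability on a task with reliabilities $\theta$ is $(1-h_f(\theta))/2$, where $h_f(\theta)=\mathbb E_\theta f(X)$ is its *advantage*.

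Let $\mathcal W$ be the set of weighted majority votes $x\mapsto\operatorname{sign}(w^Tx)$, $w\in\mathbb R^n$, with $\operatorname{sign}(0)=0$. These correspond to the faces of an arrangement of $m=(3^n-1)/2$ hyperplanes, so $|\mathcal W|\le\sum_{j\le n}2^j\binom mj\le3^{n^2}$. The cumulative regret is
$$R(T)=\sum_{t=1}^T\mathbb P(\hat G(t)\ne G(t))-\min_{f\in\mathcal W}\sum_{t=1}^T\frac{1-h_f(\theta(t))}2 .$$
For constant error probabilities in $(0,1)$, this is the regret of [1]. The minimax regret $R^\star(T)$ is the infimum over algorithms of the supremum of $R(T)$ over the sequences that satisfy Assumption 1.

Write $x^J=\prod_{i\in J}x_i$. The density of $\mathbb P_\theta$ with respect to $\mathbb P_0$ is $\prod_i(1+\theta_ix_i)=\sum_J\theta^Jx^J$. Under $\mathbb P_0$, the monomials $X^J$ are orthogonal, with second moment $\alpha^{|J|}$. Averaging over the true label, the answers have density
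$$\sum_{|J|\text{ even}}\theta^Jx^J,\tag{1}$$
whereas
$$h_f(\theta)=\sum_{|J|\text{ odd}}\theta^J\,\mathbb E_0[f(X)X^J].\tag{2}$$
Let $\ell_f(\theta)=\mathbb E_0[f(X)\,\theta^TX]$ be the linear part of (2).

**Proposition 1.** *Let $f$ be a rule, $\theta\in[-1,1]^n$ and $\sigma=\sqrt\alpha\|\theta\|_2$.*

*(i) We have $|\ell_f(\theta)|\le\sigma$ and $|h_f(\theta)-\ell_f(\theta)|\le2\min(\sigma,\sigma^3)$.*

*(ii) On $[0,1]$, the third derivative of $\rho\mapsto h_f(\rho\theta)$ is at most $6e^4(1+\sigma^2)^3$ in absolute value.*

**Proof.** (i) The Cauchy–Schwarz inequality gives $|\ell_f|\le\sigma$ and $|h_f-\ell_f|^2\le\sum_{j\ge3}\sigma^{2j}/j!$. The sum is at most $\sigma^6$ if $\sigma\le1$. Otherwise, $|h_f-\ell_f|\le1+\sigma\le2\sigma$.

(ii) Let $\rho$ be a complex number within distance $r=1/(1+\sigma^2)$ of $[0,1]$. We claim that
$$\tfrac12\big(|1+\rho\theta_i|+|1-\rho\theta_i|\big)\le1+4r\theta_i^2 .$$
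The left-hand side equals $1$ on $[0,1]$ and is $|\theta_i|$-Lipschitz in $\rho$, which settles the case $|\theta_i|\ge\frac14$. Otherwise, $z=\rho\theta_i$ satisfies $|z|\le\frac12$, and the claim follows from $|1\pm z|\le1\pm\operatorname{Re}z+(\operatorname{Im}z)^2$. Hence
$$|h_f(\rho\theta)|\le\prod_i\mathbb E_0|1+\rho\theta_iX_i|\le e^{4r\sigma^2}\le e^4,$$
and Cauchy's estimate gives the result. □

### 3.3 Resolution

Let $L=\log T$ and define
$$K=\begin{cases}\sqrt{dL}&\text{if }L\le d,\\[2pt] \min\left(n,\dfrac{L}{\log(eL/d)}\right)&\text{if }L>d,\end{cases}\qquad\qquad\varepsilon=\frac{\sqrt d}K.\tag{3}$$
One checks that $1/L\le\varepsilon\le1$. We shall see that $1/K$ is the finest scale of reliability that $T$ tasks can resolve. The best advantage on a task of that scale is of order $\varepsilon$.

### 3.4 Algorithm

If $\varepsilon>1/36$, we use majority vote. Assume from now on that $\varepsilon\le1/36$.

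**A substitute for the true label.** For a multilinear polynomial $\Psi$, the statistic $\Psi(X/\alpha)$ has mean $\Psi(\theta)$ under $\mathbb P_\theta$. We therefore look for a polynomial close to $\operatorname{sign}(\bar\theta)$. The following result, proved in Appendix B, provides one for non-exchangeable labellers. We write $\partial_J=\prod_{i\in J}\partial/\partial\theta_i$.

**Proposition 2.** *Let $s\ge100/\gamma^2$ and $0<\kappa\le\gamma/40$. There is an odd multilinear polynomial $\Psi$ in $s$ variables, of degree at most $C\kappa s$, such that for all $\theta\in[-1,1]^s$:*

*(i) $|\partial_J\Psi(\theta)|\le(C\kappa)^{|J|}e^{\kappa^2s}$ for every nonempty $J$;*

*(ii) if $M=\sum_i\theta_i\ge\frac\gamma2s\|\theta\|_\infty$, then $|1-\Psi(\theta)|\le C(1+\kappa M)^{-2}$.*

We take $\kappa=\eta K/n$, where the small constant $\eta\le\gamma/40$ is fixed in Lemma 4. For a set $H$ of labellers, let $\Psi_H$ be this polynomial in the variables of $H$, with $\Psi_H=0$ if $|H|<100/\gamma^2$. Our substitute for the true label is $\tilde G_H=\Psi_H(X/\alpha)$.

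**Scores.** We score a rule by its agreement with $\tilde G_H$, after hiding from it the answers of $H$. For each task, draw $U_1,\dots,U_n$ uniformly on $[0,1]$ and $X'$ from $\mathbb P_0$, all independently. Let $H(u)=\{i:U_i\le u\}$. Let $Y(u)$ be $X$ with the coordinates in $H(u)$ replaced by those of $X'$. If $X$ has law $\mathbb P_\theta$, then $Y(u)$ has law $\mathbb P_{(1-u)\theta}$.

Hiding answers changes the advantage of the rule, and this must be corrected. Let $\delta=\varepsilon^{1/2}$ and $\tau=\varepsilon^{-1/12}$. For a rule $f$, define the odd functions
$$f_0=f\,\mathbf 1\{|S|\le\tau\sqrt d\},\qquad f_1=f-f_0,\qquad f_2(x)=f_0(x)-2\,\mathbb E\big[f_0(Y(\tfrac12))\mid X=x\big].$$
Then $|f_2|\le3$ and $h_{f_2}(\theta)=h_{f_0}(\theta)-2h_{f_0}(\theta/2)$. In particular, $\ell_{f_2}=0$ and
$$h_f(\theta)=h_{f_1}(\theta)+2h_{f_0}(\theta/2)+h_{f_2}(\theta).\tag{4}$$
The score of $f$ has one term for each term of (4), the last one being a Richardson extrapolation:
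$$\hat h_f=\operatorname{sign}(S)f_1(X)+2\tilde G_{H(1/2)}\,f_0(Y(\tfrac12))+\tilde G_{H(\delta)}\big[3f_2(Y(\delta))-3f_2(Y(2\delta))+f_2(Y(3\delta))\big].\tag{5}$$

**Decision.** Let $Z_f(t)$ be the score of $f$ on task $t$, clipped to $[-T^{1/10},T^{1/10}]$. We label task $t$ with a rule $f\in\mathcal W$ drawn with probability
$$\pi_t(f)\propto\exp\Big(\lambda\sum_{t'<t}Z_f(t')\Big),\qquad\lambda=T^{-1/10}\sqrt{2\log|\mathcal W|/T}.$$

## 4 Performance Guarantees

### 4.1 Lower bound

**Theorem 1.** *There are absolute constants $c>0$ and $n_0$ such that, for all $n\ge n_0$, $\alpha\in[1/n,1]$ and $T\ge3$,*
$$R^\star(T)\ge c\,\varepsilon T.$$
*More precisely, there are two laws $\mu^+,\mu^-$ on $[0,1]^n$ with the following property. For any algorithm, under i.i.d. reliabilities $\theta(t)$ drawn from one of these laws, the expected number of errors exceeds that of a fixed weighted majority vote by at least $c\,\varepsilon T$. This remains true if the algorithm sees all $T$ tasks before labelling any.*

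Under both laws, the crowd consists of two known groups of equal size (up to one labeller), the first being at least as reliable as the second on every task. The tasks are totally ordered by difficulty, as in [12], and Assumption 1 holds with $\gamma=\frac12$.

For fixed $n$ and $\alpha$, the two laws do not depend on $T$ once $K=n$. The theorem thus also excludes finite regret bounds that depend on the instance, such as that of [1].

### 4.2 Upper bound

**Theorem 2.** *If $T\ge n^3$, the algorithm of Section 3.4 satisfies $R(T)\le C\varepsilon T$ for every sequence that satisfies Assumption 1.*

**Corollary 1.** *For $n\ge n_0$ and $T\ge n^3$, up to factors that depend on $\gamma$ only,*
$$R^\star(T)\asymp\begin{cases}T/\sqrt{\log T}&\text{if }\log T\le d,\\[2pt] T\max\left(\dfrac{\sqrt d\,\log(e\log T/d)}{\log T},\ \sqrt{\dfrac\alpha n}\right)&\text{if }\log T>d.\end{cases}$$

If the true label were revealed after each task, exponential weights on $\mathcal W$ would give regret $O(n\sqrt T)$. The slow rates are therefore due to the absence of ground truth.

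The algorithm of Theorem 2 keeps one weight per rule, so it is not efficient. Moreover, the tasks used in Theorem 1 are mostly close to impossible. The next section addresses both points in a more structured model.

## 5 The Rank-One Model

### 5.1 Model and algorithm

Assume, as in [7], that $\theta(t)=D(t)\,b$. The skill vector $b$ satisfies $\bar b=1$ and $\|b\|_\infty\le1/\gamma$. The task factors $D(t)$ are i.i.d. with values in $[1-2q,\,1/\|b\|_\infty]$, for a known $q\in(0,\frac12]$. Thus the mean error probability of the crowd is at most $q$ on every task.

Let $M_j=\mathbb E[D(t)^j]$. By (2), the mean advantage of a rule $f$ is $\mathbb E_0[fO]$, where
$$O(x)=\sum_{|J|\text{ odd}}M_{|J|}\,b^Jx^J.$$
The optimal rule is therefore $\operatorname{sign}(O)$. In this section, regret is measured against this rule, that is, against an oracle that knows $b$ and the law of $D(t)$. The regret of $f$ on one task is
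$$\tfrac12\,\mathbb E_0\big[|O|-fO\big].\tag{6}$$

Let $k=\log T/\log\log T$ and $r=\lfloor(1-\zeta)k/2\rfloor$, for a small parameter $\zeta>0$. The algorithm keeps $n+r$ running averages over the past tasks:

* for each labeller $i$, the average $\hat A_i$ of $X_i(S-X_i)/(\alpha d)$, a centred version of the agreement rate of [1];
* for $j=2,4,\dots,2r$, the average $\hat M_j$ of $j!\,d^{-j}\sum_{|J|=j}X^J$, which is a function of $S$ and $N$.

We set $\hat M_0=1$. The estimate $\hat b_i$ is $\hat A_i/\hat M_2$ clipped to $[-1/\gamma,1/\gamma]$, or $0$ if $\hat M_2\le0$. For odd $j\le2r$, let $\sum_{l\le r}c_{jl}y^l$ be the best uniform approximation of $y^{j/2}$ on $[(1-2q)^2,1]$, and set $\hat M_j=\sum_lc_{jl}\hat M_{2l}$. The next task is labelled with the sign of
$$\hat O(x)=\sum_{|J|\text{ odd},\ |J|\le2r}\hat M_{|J|}\,\hat b^Jx^J.$$
This is a combination of elementary symmetric polynomials, which takes $O(Nr+r^2)$ operations to evaluate.

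### 5.2 Performance guarantees

**Theorem 3.** *Fix $d\ge1$, $\beta>1$, $\gamma$ and $q$. Let $\alpha=d/n$, $T=\lfloor n^\beta\rfloor$ and $n\to\infty$. The minimax regret in the rank-one model is*
$$\Theta\!\left(\frac{T\log\log T}{\log T}\right)\ \text{ if }q=\tfrac12,\qquad\qquad T\left(\frac q{1-q}\right)^{(\frac12+o(1))\log T/\log\log T}\ \text{ if }q<\tfrac12 .$$
*The algorithm of Section 5.1 attains both rates, with $\zeta$ a small constant in the first case and $\zeta\to0$ slowly in the second.*

In the sparse regime, a single i.i.d. difficulty parameter per task thus gives the same rate as arbitrary variation of all reliabilities. A margin $q<\frac12$ helps, but the regret remains $T^{1-o(1)}$.

The same construction shows that an arbitrarily small variation in difficulty destroys finite regret.

**Proposition 3.** *Let $n\ge4$, $\alpha<1$ and $\zeta\in(0,\frac13)$. There are two rank-one instances with the same skill vector, in which $D(t)$ varies by a factor of at most $1/(1-\zeta)$ and $n\bar\theta(t)>2$ on every task, such that the two regrets of any algorithm sum to at least $cT$ for all $T$. Here $c>0$ depends on $n,\alpha,\zeta$.*

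## 6 Conclusion

Finite regret without ground truth does not extend to error probabilities that depend on the task. The minimax regret becomes $T\sqrt d/K$, which improves on linear regret by at most a logarithmic factor. In the sparse rank-one model, agreement rates and a few moments of the tally achieve the optimal rate, including the constant in the exponent when there is a margin.

We leave two questions open. The first is whether the rate of Theorem 2 can be reached in polynomial time. The second is to find the minimax regret of the rank-one model when the number of answers per task grows.

## A Proof of Theorem 1

### A.1 Outline

We build two laws with the same even moments up to a high order, under which the second group has different mean reliabilities. We show that $T$ tasks cannot distinguish them, and that no rule is good for both. All constants in this section are absolute.

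### A.2 Intermediate results

Suppose that the tasks are i.i.d. Given the answers to the other tasks, the mean of $\hat G(t)$ is a function of $X(t)$. Let $f_t$ be its odd part. Since $G(t)$ is uniform, the algorithm has the same error probability as the random rule $f_t$, which is independent of task $t$.

**Fact 1.** *Consider two i.i.d. instances under which $X(t)$ has laws $Q^+$ and $Q^-$. Let $\phi^+,\phi^-$ be nonnegative functions on the set of rules, with $\phi^++\phi^-\ge\Delta\ge0$. Then*
$$\mathbb E^+\phi^+(f_t)+\mathbb E^-\phi^-(f_t)\ge\Delta\,\big(1-T\,d_{TV}(Q^+,Q^-)\big).$$

**Proof.** Couple the answers to the other tasks so that they all coincide with probability at least $1-T\,d_{TV}(Q^+,Q^-)$. On that event, the two rules are the same. □

The weights in the next lemma are similar to those of Špalek [13].

**Lemma 1.** *For each $r\ge1$, there is a signed measure $\nu$ on $\{\frac1{10},\frac12,1,2,\dots,r\}$ that annihilates all odd polynomials of degree at most $2r+1$, such that $|\nu|$ is a probability measure and*
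$$\int d\nu\ge\tfrac13,\qquad\int z\,d|\nu|\le1,\qquad\int z^{3/2}\,d|\nu|\le C.$$

**Proof.** Let $\mathcal Z=\{\frac12,1,\dots,r\}$ and let $P$ be such a polynomial. Lagrange interpolation of $P(z)/z$, as a polynomial in $z^2$, gives
$$P(\tfrac1{10})=\sum_{z\in\mathcal Z}\frac{l_z}{10z}P(z),\qquad l_z=\prod_{z'\in\mathcal Z\setminus\{z\}}\frac{z'^2-1/100}{z'^2-z^2}.$$
By Wallis' product, $|l_{1/2}|\le\pi/2$. For an integer $j$,
$$|l_j|\le\frac1{4j^2-1}\prod_{i\le r,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac1{4j^2-1}\cdot\frac{2(r!)^2}{(r-j)!\,(r+j)!}\le\frac2{4j^2-1}.$$
These last bounds sum to $1$ over $j\ge1$. Hence $\sum_z|l_z|/(10z)\le(\pi+1)/10<\frac12$, $\sum_z|l_z|\le3$ and $\sum_z|l_z|\sqrt z\le C$. Put mass $1$ at $\frac1{10}$ and mass $-l_z/(10z)$ at each $z\in\mathcal Z$. Then divide by the total variation, which lies in $[1,\frac32]$. □

Split the labellers into groups $I_1,I_2$ of sizes $\lceil n/2\rceil,\lfloor n/2\rfloor$, with tallies $S_1,S_2$.

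**Lemma 2.** *There is $n_0$ such that, for $n\ge n_0$,*
$$\mathbb E_0\big(|S_2|/60-|S_1+S_2/2|\big)_+\ge c\sqrt d.$$

**Proof.** By the Berry–Esseen theorem, $(S_1,S_2)/\sqrt{d/2}$ converges to a pair of independent standard Gaussians as $d\to\infty$, uniformly in $\alpha$. This proves the claim for $d$ larger than some constant $d_1$.

If $d\le d_1$ and $n\ge\max(4,2d_1)$, then $\alpha\le\frac12$. The event $\{S_1=-1,S_2=2\}$ then has probability at least $|I_1|\binom{|I_2|}2(\alpha/2)^3(1-\alpha)^n\ge c\,4^{-d_1}$. On this event, the integrand equals $1/30$. □

Let $C_1\ge8$ be a constant to be chosen, and set
$$a=\min(1,\sqrt{L/d}),\qquad r=\lceil C_1aK\rceil,\qquad u=a/r.$$
Since $aK\ge1$, we have $\varepsilon/(2C_1)\le u\sqrt d\le\varepsilon/C_1$.

Take $\nu$ from Lemma 1 and let $s(z)$ be the sign of its mass at $z$. Define $\mu^\pm$ by drawing $z$ from $|\nu|$ and setting
$$\theta_i=uz\quad(i\in I_1),\qquad\qquad\theta_i=u\left(\frac z2\pm\frac{s(z)}{20}\right)\quad(i\in I_2).$$
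The second value lies in $[0,uz]$, so all reliabilities lie in $[0,a]$ and Assumption 1 holds. It is also increasing in $z$, because the support points are at least $\frac25$ apart. Let $Q^\pm$ be the corresponding laws of $X(t)$.

**Lemma 3.** *We have $d_{TV}(Q^+,Q^-)\le1/(2T^2)$.*

**Proof.** Let $J$ have $i$ elements in $I_1$ and $j$ elements in $I_2$, with $i+j$ even. Then
$$\int\theta^J\,d(\mu^+-\mu^-)=u^{i+j}\int z^i\Big[\big(\tfrac z2+\tfrac1{20}\big)^j-\big(\tfrac z2-\tfrac1{20}\big)^j\Big]\,d\nu(z).$$
The integrand is an odd polynomial of degree less than $|J|$, so the integral vanishes for $|J|\le r$. In all cases, the left-hand side is at most $a^{|J|}$ in absolute value. By (1), the Cauchy–Schwarz inequality and orthogonality,
$$4\,d_{TV}(Q^+,Q^-)^2\le\sum_{j>r}\binom nj(\alpha a^2)^j.$$

If $K=n$, then $a=1$ and $r>n$, so the sum is zero. Otherwise, let $d_0=da^2=\min(d,L)$ and $x=eL/d_0$, so that $aK=L/\log x$. Using $\log x\le\sqrt x$, we get
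$$\frac r{ed_0}\ge\frac{8x}{e^2\log x}\ge\sqrt x.$$
The sum is then at most $\sum_{j\ge r}d_0^j/j!\le(ed_0/r)^r\le x^{-r/2}\le T^{-4}$. □

### A.3 Proof

Let $m^\pm$ be the mean vector of $\mu^\pm$. We have $(m^\pm)^TX=A\pm B$, with
$$A=u\,(S_1+S_2/2)\int z\,d|\nu|,\qquad B=\frac u{20}\,S_2\int d\nu .$$
Define $\phi^\pm(f)=\mathbb E_0|A\pm B|-\ell_f(m^\pm)$. This function is nonnegative, and it vanishes at the weighted majority vote $f^\pm$ with weights $m^\pm$. Since $|A+B|+|A-B|=2\max(|A|,|B|)$, Lemmas 1 and 2 give, for every rule $f$,
$$\phi^+(f)+\phi^-(f)\ge2\,\mathbb E_0(|B|-|A|)_+\ge c\,u\sqrt d.\tag{7}$$

Next apply Proposition 1(i), with $\min(\sigma,\sigma^3)\le\sigma^{3/2}$ and $\sigma\le uz\sqrt d$. By Lemma 1, every rule satisfies
$$\Big|\int h_f\,d\mu^\pm-\ell_f(m^\pm)\Big|\le C(u\sqrt d)^{3/2}.$$
Under $\mu^\pm$, the error probability of the algorithm on task $t$ therefore exceeds that of $f^\pm$ by at least
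$$\tfrac12\mathbb E^\pm\phi^\pm(f_t)-C(u\sqrt d)^{3/2}.$$

By (7), Fact 1 and Lemma 3, these two excesses sum to at least $c\,u\sqrt d-C(u\sqrt d)^{3/2}$, where $c$ and $C$ do not depend on $C_1$. Since $u\sqrt d\le1/C_1$, we can choose $C_1$ so that the sum is at least $\frac c2u\sqrt d\ge c\varepsilon/(4C_1)$. Summing over $t$ proves the second statement of the theorem. The first follows, because the best rule for each realized sequence does at least as well as $f^\pm$. □

## B Proof of Theorem 2

### B.1 Outline

We construct the polynomial $\Psi$, then control it on a random set of labellers. We deduce that the scores have bias $O(\varepsilon)$ and a second moment bounded by a small power of $T$. The standard bound for exponential weights concludes.

### B.2 Intermediate results

**Proof of Proposition 2.** Fix a smooth even probability density $\chi$ on $\mathbb R$ that is positive on $(-1,1)$ and zero elsewhere. Let $V$ have density $\chi$, let $Z$ be an independent standard Gaussian, and set
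$$\omega=\kappa V+wZ,\qquad w=\frac{10\kappa}{\gamma\sqrt s}.$$
The assumptions give $w\le\kappa$ and $sw^2\le1/16$. The density $g$ of $\omega$ satisfies $g(0)=\kappa^{-1}\mathbb E\chi(wZ/\kappa)\ge c/\kappa$. With $\mathrm i=\sqrt{-1}$, define the odd multilinear polynomial
$$\Psi_0(\theta)=\frac1{\pi g(0)}\,\mathbb E\Big[\frac1\omega\operatorname{Im}\prod_{j=1}^s(1+\mathrm i\omega\theta_j)\Big].$$

*Derivatives.* For integers $p\le2s$, we have $\mathbb E|\omega|^p\le(\kappa+w\sqrt p)^p\le(C\kappa)^p$. The coefficient of $\theta^J$ in $\Psi_0$ is therefore at most $(C_2\kappa)^{|J|}$ in absolute value, for some constant $C_2$. Moreover, $\mathbb Ee^{s\omega^2}\le e^{2\kappa^2s}\,\mathbb Ee^{Z^2/8}\le2e^{2\kappa^2s}$. For nonempty $J$, the Cauchy–Schwarz inequality gives
$$|\partial_J\Psi_0(\theta)|\le C\kappa\,\mathbb E\big[|\omega|^{|J|-1}e^{s\omega^2/2}\big]\le(C\kappa)^{|J|}e^{\kappa^2s}.$$

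*Accuracy.* Let $\theta$ be as in (ii), and let $F(z)=\prod_j(1+\mathrm iz\theta_j)e^{-\mathrm iz\theta_j}$. Since $|1+z|^2\le\exp(2\operatorname{Re}z+|z|^2)$, we have $|F(z)|\le\exp(|z|^2\|\theta\|_2^2/2)$ on $\mathbb C$. Define
$$I(x)=\frac1{\pi g(0)}\,\mathbb E\Big[\frac1\omega\operatorname{Im}\big(e^{\mathrm i\omega x}F(\omega)\big)\Big].$$
Then $\Psi_0(\theta)=I(M)$. On $\mathbb R$, $gF$ is a Schwartz function equal to $g(0)$ at $0$. Hence $I(x)\to1$ as $x\to+\infty$, by Dirichlet's integral and the Riemann–Lebesgue lemma.

Differentiating, and shifting the contour of the Gaussian integral, we get
$$I'(x)=\frac1{\pi g(0)}\operatorname{Re}\int_{-1}^1\chi(v)F_x(\kappa v)\,e^{\mathrm i\kappa xv}\,dv,\qquad F_x(z)=e^{-w^2x^2/2}\,\mathbb EF(z+wZ+\mathrm iw^2x).$$
The function $F_x$ is entire. For $|z|\le2\kappa$,
$$|F_x(z)|\le e^{-w^2x^2/2}\,\mathbb E\exp\Big(\tfrac32\|\theta\|_2^2\,(4\kappa^2+w^2Z^2+w^4x^2)\Big).$$
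We have $\|\theta\|_2^2w^2\le1/16$. The hypothesis of (ii) gives $\|\theta\|_2^2\le4M^2/(\gamma^2s)$, so that $6\kappa^2\|\theta\|_2^2\le w^2M^2/4$. For $x\ge M$, it follows that
$$|F_x(z)|\le e^{(-\frac12+\frac14+\frac3{32})w^2x^2}\,\mathbb Ee^{3Z^2/32}\le2.$$
By Cauchy's estimate, the first three derivatives of $v\mapsto F_x(\kappa v)$ are bounded on $[-1,1]$ by an absolute constant. Three integrations by parts give $|I'(x)|\le C\kappa(1+\kappa x)^{-3}$. Integrating over $x\ge M$ proves (ii) for $\Psi_0$.

*Degree.* Let $\Psi$ be $\Psi_0$ without its monomials of degree larger than $m=(2C_2+1)\kappa s/\log2$. For every $J$, including the empty set,
$$|\partial_J(\Psi_0-\Psi)(\theta)|\le2^{-m}\sum_{J'\supseteq J}(2C_2\kappa)^{|J'|}\le(2C_2\kappa)^{|J|}e^{-\kappa s}.$$
Since $M\le s$, both (i) and (ii) carry over to $\Psi$. □

In the next two lemmas, $\theta$ satisfies Assumption 1, $X$ has law $\mathbb P_\theta$, and $a=\bar\theta\sqrt d$. Note that $\sqrt\alpha\|\theta\|_2\le a/\gamma$.

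**Lemma 4.** *For a sufficiently small constant $\eta$, any $u\in(0,1]$ and $H=H(u)$,*
$$\mathbb E|1-\Psi_H(\theta)|\le C(1+ua/\varepsilon)^{-2},\qquad\mathbb E\,\tilde G_H^2\le CT^{1/20}.$$

**Proof.** Until $\eta$ is fixed, the constants do not depend on it. Let $\mathcal E$ be the event that
$$100/\gamma^2\le|H|\le\tfrac32un\qquad\text{and}\qquad\sum_{i\in H}\theta_i\ge\tfrac34un\bar\theta.$$
Since $|\theta_i|\le\bar\theta/\gamma$, Bernstein's inequality gives $\mathbb P(\mathcal E^c)\le Ce^{-cun}$. On $\mathcal E$, Proposition 2(ii) applies, with $\kappa M\ge\frac34\eta ua/\varepsilon$.

For any $H$, Proposition 2(i) and $\Psi_H(0)=0$ give $|\Psi_H(\theta)|\le e^{C\kappa|H|}$. As $\kappa\le\eta$, we get $\mathbb E\Psi_H(\theta)^4\le e^{C\eta un}$. For small $\eta$, the Cauchy–Schwarz inequality yields
$$\mathbb E\big[(1+|\Psi_H(\theta)|)^2\,\mathbf 1_{\mathcal E^c}\big]\le Ce^{-cun}.$$
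Hence $\mathbb E\Psi_H(\theta)^2\le C$ and
$$\mathbb E|1-\Psi_H(\theta)|\le C(1+\eta ua/\varepsilon)^{-2}+Ce^{-cun}.\tag{8}$$

Given $H$, the expansion $\tilde G_H=\sum_J\partial_J\Psi_H(\theta)\prod_{i\in J}(X_i/\alpha-\theta_i)$ has orthogonal terms, and $X_i/\alpha$ has variance at most $1/\alpha$. Let $y=\max(1,L/d)$. Proposition 2(i) and the bound on the degree give
$$\operatorname{Var}(\tilde G_H\mid H)\le e^{2\eta^2K^2/n}\sum_{j\le C\eta K}\frac{(C\eta^2K^2/d)^j}{j!}\le\exp\Big(\frac{2\eta^2K^2}n+C\eta K\log y+\frac{C\eta^2K^2}{dy}\Big),$$
where we used $\sum_{j\le m}x^j/j!\le y^me^{x/y}$. By (3), each of $K^2/n$, $K\log y$ and $K^2/(dy)$ is at most $L$. The variance is thus at most $T^{C\eta}$.

We now fix $\eta$ so that, in addition, $C\eta\le1/20$. This proves the second bound. The first follows from (8), since $ua/\varepsilon=uK\bar\theta\le un$. □

**Lemma 5.** *For every rule $f$, we have $|\mathbb E\hat h_f-h_f(\theta)|\le C\varepsilon$ and $\mathbb E\hat h_f^2\le CT^{1/20}$.*

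**Proof.** The second bound follows from Lemma 4, since $f_0,f_1,f_2$ are bounded. For the first, we compare (5) with (4) term by term. Under any $\mathbb P_{\theta'}$, the tally has variance at most $d$. Since $d\ge1$, Bernstein's inequality gives
$$\mathbb P_{\theta'}\big(|S-\mathbb E_{\theta'}S|\ge\tau\sqrt d\big)\le2e^{-\tau/4}\le C\varepsilon.\tag{9}$$

*First term.* Since $\mathbb E_\theta S\ge0$, its bias is at most $2\,\mathbb P_\theta(S<-\tau\sqrt d)\le C\varepsilon$.

For the other two terms, condition on $U_1,\dots,U_n$. For $u'\ge u$, the vector $Y(u')$ is then independent of $\tilde G_{H(u)}$, whose mean is $\Psi_{H(u)}(\theta)$. The conditional law of $Y(u')$ is $\mathbb P_{\theta'}$, where $\theta'$ is $\theta$ with some coordinates set to zero. In particular, $\sqrt\alpha\|\theta'\|_2\le a/\gamma$.

*Second term.* With $1$ in place of $\tilde G_{H(1/2)}$, its mean is exactly $2h_{f_0}(\theta/2)$. Proposition 1(i) gives $|h_{f_0}(\theta')|\le Ca$. By Lemma 4, the replacement changes the mean by at most $Ca(1+a/(2\varepsilon))^{-2}\le C\varepsilon$.

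*Third term.* Since $f_2/3$ is a rule and $\ell_{f_2}=0$, Proposition 1(i) gives $|h_{f_2}(\theta')|\le Ca^2$. Replacing $\tilde G_{H(\delta)}$ by $1$ therefore changes the mean by at most $Ca^2(1+a/\sqrt\varepsilon)^{-2}\le C\varepsilon$. With $\varphi(\rho)=h_{f_2}(\rho\theta)$, the remaining bias is
$$\big|\varphi(1)-3\varphi(1-\delta)+3\varphi(1-2\delta)-\varphi(1-3\delta)\big|.$$
If $a\le8\tau$, Proposition 1(ii) bounds it by $C\delta^3\tau^6=C\varepsilon$.

If $a>8\tau$, then $\mathbb E_{\rho\theta}S\ge2\tau\sqrt d$ for $\rho\in[\frac14,1]$, so $|h_{f_0}(\rho\theta)|\le C\varepsilon$ by (9). Thus $|\varphi|\le C\varepsilon$ on $[\frac12,1]$. This suffices, because $3\delta\le\frac12$. □

### B.3 Proof

If $\varepsilon>1/36$, the bound follows from $R(T)\le T$. Otherwise, observe that (5) is unchanged when $X$ and $X'$ both change sign. Lemma 5 therefore applies whatever the true label. Clipping moves the mean of the score by at most $T^{-1/10}\,\mathbb E\hat h_f^2\le CT^{-1/20}$. Since $\varepsilon\ge1/\log T$, we obtain
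$$|\mathbb EZ_f(t)-h_f(\theta(t))|\le C\varepsilon.$$

For gains in $[-T^{1/10},T^{1/10}]$, the bound for exponential weights [4, Theorem 2.2] states that, for every $f^\star\in\mathcal W$ and every realization,
$$\sum_tZ_{f^\star}(t)-\sum_t\sum_f\pi_t(f)Z_f(t)\le T^{1/10}\sqrt{2T\log|\mathcal W|}.$$
As $\log|\mathcal W|\le T^{2/3}\log3$, the right-hand side is at most $CT^{14/15}\le C\varepsilon T$. Since $\pi_t$ is independent of the scores of task $t$, taking expectations gives
$$\sum_th_{f^\star}(\theta(t))-\sum_t\mathbb E\sum_f\pi_t(f)h_f(\theta(t))\le C\varepsilon T.$$
For the best $f^\star$, the left-hand side is $2R(T)$. □

## C Proofs of Theorem 3 and Proposition 3

In this section, constants may depend on all the fixed parameters, including $\zeta$.

### C.1 Preliminary results

For $y_0\in[0,1)$, let $E_r(\varphi)$ be the error of the best uniform approximation of $\varphi$ on $[y_0,1]$ by polynomials of degree at most $r$. We use the following classical results of Bernstein and Jackson; see [14].

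**Fact 2.** *Let $j\ge1$.*

*(i) If $y_0=0$, then $E_r(\sqrt y)\ge c/r$ and $E_r(y^{j/2})\le Cj/r$.*

*(ii) If $y_0>0$ and $\rho=(1-\sqrt{y_0})/(1+\sqrt{y_0})$, then $E_r(\sqrt y)^{1/r}\to\rho$ and $E_r(y^{j/2})\le C2^j\rho^r$.*

Part (i) is the approximation of $|x|^j$ on $[-1,1]$, with $y=x^2$. In part (ii), the limit follows from Bernstein's asymptotics for an algebraic singularity outside the interval. The upper bound holds because $y^{j/2}$ is analytic and bounded by $2^j$ inside the ellipse through $0$ with foci $y_0$ and $1$.

Consider any partition of the labellers into two groups $I_1,I_2$. Let $\mathcal A$ be the event that one labeller of $I_1$ answers $+1$, two labellers of $I_2$ answer $-1$, and nobody else answers.

**Lemma 6.** *For any $r\ge1$, there are $v\in(\frac12,1]$ and two laws $F^\pm$ on $[y_0,1]$ with the following property. For each task, draw $y$ from $F^\pm$ and set $\theta_i=\sqrt y$ on $I_1$ and $\theta_i=v\sqrt y$ on $I_2$. Then the regrets of any algorithm on the two instances sum to at least*
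$$\frac T{16}\,\mathbb P_0(\mathcal A)\,E_r(\sqrt y)\,\big(1-T\,\mathbb P(N>2r)\big).$$

**Proof.** By Chebyshev's theorem, the error of the best approximation of $\sqrt y$ attains its maximum modulus with alternating signs at $r+2$ points. Let $\nu$ be the divided difference at these points, seen as a signed measure and scaled to total variation $1$. It annihilates the polynomials of degree at most $r$, and its masses alternate in sign. We can therefore choose its sign so that $\nu(\sqrt y)=E_r(\sqrt y)$.

The derivatives of order $r+1$ of $y^{1/2}$ and $y^{3/2}$ have constant and opposite signs on $(0,1)$. By the mean value theorem for divided differences, $\nu(y^{3/2})<0$.

Let $F$ be the average of $|\nu|$ and the point mass at $1$, and let $F^\pm=F\pm\nu/2$. These are probability laws with the same moments up to order $r$. By (1), the two instances give the same law to the answers of any set of at most $2r$ labellers. Hence $d_{TV}(Q^+,Q^-)\le\mathbb P(N>2r)$.

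Let $m_j=\int y^{j/2}dF$, so that $\frac12\le m_3\le m_1\le1$. The function $v\mapsto(1-2v)m_1+v^2m_3$ is positive at $\frac12$ and nonpositive at $1$. Let $v$ be a root in $(\frac12,1]$. It satisfies $2v-1=v^2m_3/m_1\ge\frac18$.

On $\mathcal A$, the function $O$ of the two instances equals
$$\int\big[(1-2v)y^{1/2}+v^2y^{3/2}\big]dF^\pm=\mp\tfrac12\big[(2v-1)E_r(\sqrt y)+v^2|\nu(y^{3/2})|\big].$$
These two values are opposite, with modulus at least $E_r(\sqrt y)/16$. By (6), the two regrets of any rule are nonnegative and sum to at least $\mathbb P_0(\mathcal A)E_r(\sqrt y)/16$. Fact 1 concludes. □

**Proof of Proposition 3.** Apply Lemma 6 with $|I_2|=2$, $y_0=(1-\zeta)^2$ and $r=n$. Then $\mathbb P(N>2r)=0$, $\mathbb P_0(\mathcal A)>0$ and $E_r(\sqrt y)>0$. On every task, $n\bar\theta\ge(1-\zeta)(n-1)>2$. □

### C.2 Proof of the lower bound

Fix $\zeta\in(0,q)$. Apply Lemma 6 with
$$|I_2|=\lceil\zeta n\rceil,\qquad\sqrt{y_0}=\frac{1-2q}{1-\zeta},\qquad r=\lceil(1+\zeta)k/2\rceil.$$
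For large $n$, we have $\bar\theta\ge(1-\zeta)\sqrt y\ge1-2q$ and $\|\theta\|_\infty\le2\bar\theta$. Both instances thus belong to the model, with $D=\bar\theta$.

We have $\mathbb P_0(\mathcal A)\ge c$ and $\mathbb P(N>2r)\le d^{2r}/(2r)!=T^{-1-\zeta+o(1)}$. The minimax regret is therefore at least $cT\,E_r(\sqrt y)$. If $q=\frac12$, this is at least $cT/k$ by Fact 2(i). If $q<\frac12$, it equals $T\rho^{(1+\zeta+o(1))k/2}$ by Fact 2(ii), and $\rho\to q/(1-q)$ as $\zeta\to0$. □

### C.3 Proof of the upper bound

Fix $\zeta\in(0,1-1/\beta)$. Let $e_r=1/r$ if $q=\frac12$, and $e_r=(q/(1-q))^r$ otherwise. In both cases, $e_r=T^{-o(1)}$. We show that the regret is at most $CTe_r$. The first $T^{1-\zeta/2}$ tasks contribute $o(Te_r)$, so consider the estimates after $t\ge T^{1-\zeta/2}$ tasks.

If $M_2\le k^{-2}$, which for large $n$ requires $q=\frac12$, Proposition 1(i) shows that every rule has regret at most $C\sqrt{M_2}\le Ce_r$ per task. We may thus assume that $M_2>k^{-2}$.

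*Even moments.* Let $j\le2r$ be even. The mean of $\hat M_j$ is $M_j\,j!\,n^{-j}\sum_{|J|=j}b^J$. In the expansion of $1=(\sum_ib_i/n)^j$, a fraction at most $j^2/n$ of the terms have a repeated index. The bias is therefore at most $j^2\gamma^{-j}/n=n^{-1+o(1)}$.

The second moment of each averaged term is at most
$$\frac{(j!)^2}{d^{2j}}\,\mathbb E\Big[\binom Nj2^N\Big]=\frac{(j!)^2}{d^{2j}}\binom nj(2\alpha)^j(1+\alpha)^{n-j}\le j!\,2^je^d\le T^{1-\zeta+o(1)}.$$
Hence $\mathbb E|\hat M_j-M_j|\le T^{-c}$ for large $n$.

*Skills.* The terms averaged in $\hat A_i$ have mean $b_i(1-b_i/n)M_2$ and second moment at most $2n$. Hence $\mathbb E|\hat A_i-b_iM_2|\le C(\sqrt{n/t}+1/n)\le T^{-c}$. Distinguishing whether or not $\hat M_2\ge M_2/2$, we find that
$$|\hat b_i-b_i|\le\frac C{M_2}\big(|\hat A_i-b_iM_2|+|\hat M_2-M_2|\big).$$
Thus $\mathbb E|\hat b_i-b_i|\le T^{-c}$.

*Odd moments.* Let $j\le2r$ be odd. The polynomial $\sum_lc_{jl}y^l$ has degree at most $r$ and is bounded by $2$ on a fixed interval, so $\sum_l|c_{jl}|\le C^r=T^{o(1)}$. By Fact 2,
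$$\mathbb E|\hat M_j-M_j|\le C2^je_r+T^{-c}.$$

*Regret.* By (6), the regret of $\operatorname{sign}(\hat O)$ on one task is at most $\mathbb E_0|\hat O-O|$. Since $\mathbb E_0|X^J|=\alpha^{|J|}$,
$$\mathbb E_0|\hat O-O|\le\sum_{j\text{ odd},\ j\le2r}\frac{(d/\gamma)^j}{j!}\Big(|\hat M_j-M_j|+\frac jn\|\hat b-b\|_1\Big)+\sum_{j>2r}\frac{(d/\gamma)^j}{j!}.$$
The last sum is at most $T^{-c}$. The expectation of the right-hand side is thus at most $Ce_r+CT^{-c}\le Ce_r$.

The cumulative regret is therefore at most $CTe_r$. This proves the case $q=\frac12$. The case $q<\frac12$ follows by letting $\zeta$ tend to $0$ slowly enough. □
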